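# ON CHOOSING AMONG ALL LOCAL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the line. Woodroofe [18] showed that, under smoothness conditions at $x$, the asymptotically best $t$ in the estimate

$$f_n(x;t)=(t/n)\textstyle\sum_{i=1}^n K(t(x-X_i)) \tag{1.1}$$

may be replaced by a value computed from pilot estimates, with no first-order loss in mean square error. His paper ends with an objection from its referee: the pilot estimates depend on arbitrary sequences of their own. The objection goes further. The kernel, the number of stages, the plug-in formula, and the decision to use (1.1) at all are also arbitrary. Such procedures have in common only that they examine the observations near $x$ and treat them alike wherever $x$ is. We ask whether one estimate can do as well as the best of *all* procedures of this kind, chosen by someone who knows $f$. For Hölder densities bounded away from zero and integrated square error, the answer depends on the meaning of "near," and we will find exactly where it changes.

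Let $\xi_x$ be the set of differences $X_i-x$ which lie in $[-\rho,\rho]$, and divide $[0,1]$ into equal intervals $I_1,\dots,I_N$. A *local rule of range* $\rho$ is an estimate of the form

$$T(x)=T_m(\xi_x),\qquad x\in I_m, \tag{1.2}$$

where the $T_m$ are arbitrary measurable functions. The main case is $N=1$; a larger $N$ lets the rule drift with position. Every plug-in, local cross-validation or variable kernel estimate whose windows all lie within distance $\rho$ of $x$ is a local rule. Write $M_n(T,f)=E_f\int_0^1(T-f)^2dx$.

Suppose that on $[-1,2]$ the density is at least $b>0$ and is Hölder of order $\alpha$ with constant $L$. A rule designed for a known $f$ can read the position $x$ from the height of the density. We exclude this, as superefficiency is usually excluded, by asking the rule to withstand a vanishing finite-dimensional perturbation. Let $r$ be the greatest integer less than $\alpha$, and let $\mathcal G_r$ be the set of densities which agree on $[-1,2]$ with a polynomial of degree at most $r$. With $\varepsilon=\exp(-\sqrt{\log n})$, put

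$$f_g=(1-\varepsilon)f+\varepsilon g,\qquad R_n(f)=\inf_T\sup_{g\in\mathcal G_r}M_n(T,f_g), \tag{1.3}$$

where $T$ runs over all rules (1.2) with $\rho=\rho_n$ and $N=N_n$. For (1.1) with a deterministic $t\to\infty$ and a compactly supported kernel whose moments of orders $1,\dots,r$ vanish, the supremum changes the risk only by a factor $1+O(\varepsilon)$.

Let $\gamma=1/(2\alpha+1)$ and $N_n=n^{\kappa+o(1)}$, where $0\le\kappa<\gamma$. The critical range is

$$\rho_n^*=\frac{\gamma-\kappa}{2\,\mathcal C_\alpha}\Big(\frac{b}{nL^2}\Big)^{\gamma}\log n. \tag{1.4}$$

Here $\mathcal C_\alpha$ is the Shannon capacity, per unit time, of the white noise channel whose inputs have Hölder constant one. Thus $\rho_n^*$ exceeds the usual bandwidth by a factor of order $\log n$. We construct one estimate $\hat f_n$, which uses nothing but the sample, such that

$$M_n(\hat f_n,f)\le(1+o(1))R_n(f) \tag{1.5}$$

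uniformly over each of these Hölder classes whenever $\limsup\rho_n/\rho_n^*<1$. If $\liminf\rho_n/\rho_n^*>1$, then every estimate has a worst-case ratio to $R_n(f)$ of at least $c\sqrt{\log n}$. For $\alpha<1$ and somewhat shorter ranges we also prove an additive form of (1.5) without the perturbation. For $\alpha\ge1$ the perturbation cannot be dropped.

Earlier results compare an estimate with a prescribed family. Stone [15] matched the best global bandwidth, and Dalelane [3] and Rigollet [11] the best member of a large class of kernels. The methods of [9] and [5] match ideal local bandwidths up to logarithmic factors. Families of limited complexity can be handled by sample splitting, as in [16], but the family (1.2) carries no such limit.

Our question is closest to the compound decision problem of Robbins [12]; see also [4]. In that tradition Zhang [20] matched rules which treat each wavelet coefficient separately. Weissman, Ordentlich, Seroussi, Verdú and Weinberger [17] matched all sliding-window rules for sequences over a finite alphabet, with windows a small multiple of $\log n$ long, and [14] treats real sequences. We know of no such result for density estimation, and of no sharp threshold in those problems. The threshold resembles the one found by Marton and Shields [10] for estimating the block distributions of a stationary process. Our proofs borrow the soft covering argument of Wyner [19] and Han and Verdú [7], description length penalties [2], and Shannon's random codes [13].

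Section two collects facts about Poisson processes and the Gaussian channel. Section three shows that a Bayes rule may be computed from a small sample of its prior distribution. Sections four and five contain the main theorems.

**2. Preliminaries.** Fix $\alpha>0$, $L>0$ and $0<b<1/3$, and put $\beta=\alpha-r\in(0,1]$. For a function $u$ on an interval let

$$[u]=\sup_{x\ne y}|u^{(r)}(x)-u^{(r)}(y)|/|x-y|^\beta .$$

Let $\Sigma=\Sigma(\alpha,L,b)$ be the set of densities on the line which satisfy $f\ge b$ and $[f]\le L$ on $[-1,2]$. On that interval the members of $\Sigma$ and $\mathcal G_r$ are uniformly bounded, together with their first $r$ derivatives. Put

$$h=(b/nL^2)^\gamma,\qquad\sigma=Lh^\alpha,\qquad\text{so that}\quad nh\sigma^2=b. \tag{2.1}$$

We always suppose that $0<\rho_n\le1$ and $\log N_n/\log n\to\kappa\in[0,\gamma)$. The letters $c$ and $C$ denote positive constants which do not depend on $n$, $f$, $g$ or $x$. The norm of a measure is its total variation.

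Let $P_\lambda$ be the law of the Poisson process with intensity $n\lambda$. For a window of probability $q\le\frac12$, the law of the sample points in the window is within $2q$ of the corresponding Poisson law, and is at most $C$ times that law. Indeed, only the counts need be compared. The first assertion is then the bound of [1]. The second holds because the ratio of the two probabilities of a count $j$ is $P(Z'=n-j)/P(Z=n)$, where $Z$ and $Z'$ are Poisson with means $n$ and $n-nq$. We also use the standard formulas

$$\int\sqrt{dP_\lambda\,dP_{\lambda'}}=e^{-\frac n2\int(\sqrt\lambda-\sqrt{\lambda'})^2},\qquad
\int\Big(\frac{dP_{\lambda'}}{dP_\lambda}\Big)^2dP_\lambda=e^{\,n\int(\lambda'-\lambda)^2/\lambda}. \tag{2.2}$$

The first gives $\|P_\lambda-P_{\lambda'}\|\le C\sqrt n\,\|\lambda-\lambda'\|_2$ for intensities bounded away from zero.

For $\theta\in L^2[0,\ell]$ let $W_\theta$ be the law of $dZ=\theta\,ds+dB$, where $B$ is Brownian motion. A *signal* is a random $\theta$ with finitely many values. If its distribution is $\mu$, put $W_\mu=\int W_\theta\,d\mu$. The mutual information of $\theta$ and $Z$ is

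$$\mathcal I(\theta)=\mathcal I(\mu)=\textstyle\int\mathrm{KL}(W_\theta\|W_\mu)\,d\mu .$$

Let $H_\ell$ be the set of functions on $[0,\ell]$ with $[\theta]\le1$ and $\theta(0)=\dots=\theta^{(r)}(0)=0$. It is compact in the uniform norm, and its members are bounded by $\ell^\alpha$. Let $\mathcal C(\ell)$ be the supremum of $\mathcal I$ over signals in $H_\ell$, and define

$$\mathcal C_\alpha=\liminf_{\ell\to\infty}\mathcal C(\ell)/\ell. \tag{2.3}$$

LEMMA 2.1. *Let $\theta$ and $\theta'$ be signals, possibly dependent.*

(i) *$\mathcal I(\theta)$ is at most $\frac12E\|\theta\|_2^2$, and at most the logarithm of the number of values of $\theta$. If $\theta$ lies in a fixed space of dimension $d$, then $\mathcal I(\theta)\le\frac d2\log(1+E\|\theta\|_2^2)$.*

(ii) *$\mathcal I(t\theta)\ge t^2\mathcal I(\theta)$ for $0\le t\le1$.*

(iii) *$\mathcal I(\theta+\theta')^{1/2}\le\mathcal I(\theta)^{1/2}+\mathcal I(\theta')^{1/2}$.*

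(iv) *$0<\mathcal C_\alpha<\infty$.*

PROOF. Part (i) consists of the usual entropy and Gaussian capacity bounds. Part (ii) follows from the concavity of mutual information in the signal-to-noise ratio [6].

For (iii), observe $\theta$ and $\theta'$ in independent noises of variances $t$ and $1-t$. The sum of the observations is an observation of $\theta+\theta'$ in unit noise. Hence

$$\mathcal I(\theta+\theta')\le\mathcal I(\theta/\sqrt t)+\mathcal I(\theta'/\sqrt{1-t})\le\mathcal I(\theta)/t+\mathcal I(\theta')/(1-t),$$

and it remains to minimize over $t$.

By [8], $H_\ell$ is covered by $e^{O(\ell)}$ uniform balls of radius one, so (i) and (iii) give $\mathcal C_\alpha<\infty$. Integer translates of a small smooth bump, taken with independent signs, give $\mathcal C_\alpha>0$. ∎

LEMMA 2.2. *For $\ell\ge1$ there is a finitely supported $\mu$ on $H_\ell$ such that $\mathrm{KL}(W_\theta\|W_\mu)\le\mathcal C(\ell)+3$ for every $\theta$ within uniform distance $\frac12\ell^{-\alpha-1}$ of $H_\ell$.*

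PROOF. Let $\mu$ maximize $\mathcal I$ among distributions on a finite $\frac12\ell^{-\alpha-1}$-net in $H_\ell$. The derivative of $\mathcal I$ in the direction of a net point $\theta$ is $\mathrm{KL}(W_\theta\|W_\mu)-\mathcal I(\mu)$. The divergence is therefore at most $\mathcal C(\ell)$ at net points. In general

$$\mathrm{KL}(W_\theta\|W_\mu)=-E\log\textstyle\int\exp\big(\int\theta'dB-\tfrac12\|\theta'-\theta\|_2^2\big)\,\mu(d\theta').$$

Moving $\theta$ a uniform distance $\ell^{-\alpha-1}$ from a net point changes each exponent by at most 3. ∎

LEMMA 2.3. *Fix a finitely supported $\mu$ on $C[0,\ell]$ and a compact set $\Theta\subset C[0,\ell]$. For a number $w$ and a function $q$, let $\Pi_\theta$ be the Poisson law on $[0,\ell]$ with intensity $q+\sqrt w\,\theta$. Put $\Pi_\mu=\int\Pi_\theta\,d\mu$ and $\Lambda=\log(d\Pi_\theta/d\Pi_\mu)$. If $w\to\infty$ and $\|q/w-1\|_\infty\to0$, then, uniformly in $\theta\in\Theta$,*

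$$E_\theta\Lambda\to\mathrm{KL}(W_\theta\|W_\mu),\qquad E_\theta e^{2|\Lambda|}=O(1).$$

PROOF. It suffices to consider a sequence $\theta_n\to\theta$. Let $\theta_i'$ be the support points of $\mu$ and $\mu_i$ their masses. Put $U_i=\log(d\Pi_{\theta_i'}/d\Pi_{\theta_n})$, $\lambda=q+\sqrt w\,\theta_n$ and $d_i=\sqrt w(\theta_i'-\theta_n)/\lambda$. For all real $t_i$,

$$\begin{aligned}\log E_{\theta_n}e^{\sum t_iU_i}&=\textstyle\int\lambda\big[\prod(1+d_i)^{t_i}-1-\sum t_id_i\big]\\&\to\tfrac12\big\|\textstyle\sum t_i(\theta_i'-\theta)\big\|_2^2-\tfrac12\sum t_i\|\theta_i'-\theta\|_2^2 .\end{aligned}$$

Thus the $U_i$ converge jointly to the Gaussian log likelihood ratios, and their exponential moments are bounded. Since $\Lambda=-\log\sum\mu_ie^{U_i}$ and $|\Lambda|\le\max|U_i|$, both assertions follow. ∎

**3. Sampling a prior distribution.** The best local rule is a Bayes rule whose prior is the distribution of the translates $f(x+\cdot)$. To describe that prior is to describe $f$. We show here that far fewer translates will do. The first lemma is a form of the soft covering lemma ([19], [7]).

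LEMMA 3.1. (i) *Let $x$ be random, let $Q_x$ be probability measures, and let $V_x$ be signed measures with $|V_x|\le Q_x$. Suppose that some probability measure $Q$ satisfies $Q_x\ll Q$ and $Q_x(dQ_x/dQ>A)\le\eta$ for all $x$. Then for every $J$ there are $x_1,\dots,x_J$ with*

$$\big\|J^{-1}\textstyle\sum Q_{x_j}-EQ_x\big\|+\big\|J^{-1}\sum V_{x_j}-EV_x\big\|\le4\eta+2(A/J)^{1/2}.$$

(ii) *If $P$ and $P'$ are probability measures, $dV=v\,dP$, $dV'=v'dP'$, and $|v|,|v'|\le1$, then*

$$\textstyle\int(v'-v)^2dP\le2\|P-P'\|+2\|V-V'\|.$$

PROOF. Let the $x_j$ be independent copies of $x$, and split $dV_x/dQ$ according to whether $q_x=dQ_x/dQ$ exceeds $A$. The part where it does contributes at most $2\eta$ to the expectation of the second norm. At each point, the sample average of the other part has variance at most $A\,Eq_x/J$. The square root of this has $Q$-integral at most $(A/J)^{1/2}$. The first norm is the special case $V_x=Q_x$, and (i) follows.

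For (ii), use $(v'-v)^2\le2|v'-v|$ and $(v'-v)\,dP=v'\,d(P-P')+d(V'-V)$. ∎

We need two distributions on $\mathcal G_r$. Under $\pi_r$, the coefficient vector of $g$ on $[-1,2]$ is uniform on a small cube about that of the constant $\frac14$, and the remaining mass of $g$ is uniform on $(2,3]$. Under $\pi_*$, $g$ is the uniform density on $(2,3]$. For $\pi=\pi_r$ or $\pi_*$ put

$$Q_x=\textstyle\int P_{f_g(x+\cdot)}\,\pi(dg), \tag{3.1}$$

the processes being restricted to $[-\rho,\rho]$.

LEMMA 3.2. *Let $2\rho\sim ah\log n$, where $a>0$, and let $\delta>0$. If $\pi=\pi_r$, then for large $n$ there is a probability measure $Q$, dominating every $Q_x$, such that*

$$Q_x\big(dQ_x/dQ>n^{a\mathcal C_\alpha+\delta}\big)\le n^{-c}$$

*for all $f\in\Sigma$ and $x\in[0,1]$. If $\alpha<1$ and $\pi=\pi_*$, the same holds with $a\mathcal C_\alpha+\alpha\gamma$ in place of $a\mathcal C_\alpha$.*

PROOF. Fix a large $\ell$, to be specified below, and put $d=\lceil2\rho/h\ell\rceil$. We work on the slightly longer window of length $d\ell h$ which begins at $x-\rho$. Put

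$$F(s)=f_g(x-\rho+hs)/\sigma,\qquad\nu=nh\sigma=b/\sigma .$$

In the variable $s$ the Poisson intensity is $\nu F$. Moreover $[F]\le1-\varepsilon$ and $F\ge(1-\varepsilon)\nu$.

For $0\le j<d$, let $p_j$ be the Taylor polynomial of degree $r$ of $F(j\ell+\cdot)$ at zero. Round its coefficients upward to multiples of $\ell^{-2\alpha-2}$ to obtain $\bar p_j$. Call a sequence $(\bar p_j)$ *possible* if it arises from some $f\in\Sigma$, $g\in\mathcal G_r$ and $x\in[0,1]$. The coefficients of $\bar p_{j+1}$ and $\bar p_j(\ell+\cdot)$ differ by $O(\ell^\alpha)$. Hence at most $\ell^{A_0d}$ possible sequences begin with a given $\bar p_0$, where $A_0$ depends only on $\alpha$.

On the $j$th block the intensity is $q+\sqrt w\,\theta$, where

$$q=\nu\bar p_j,\qquad w=\nu\bar p_j(0),\qquad\theta=(\nu/\bar p_j(0))^{1/2}\big(F(j\ell+\cdot)-\bar p_j\big).$$

Here $w\to\infty$ and $q/w\to1$ uniformly. Also $\nu/\bar p_j(0)\le1/(1-\varepsilon)$. So, if $\ell$ is large, $\theta$ is the sum of a member of $H_\ell$ and a polynomial of degree at most $r$ bounded by $\frac12\ell^{-\alpha-1}$. Such sums form a compact set.

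Take $\mu$ from Lemma 2.2. By Lemma 2.3 the log likelihood ratio $\Lambda$ of the block against $\Pi_\mu$ has $E\Lambda\le\mathcal C(\ell)+4$ and $Ee^{2|\Lambda|}\le C$ for large $n$. Therefore $Ee^{t\Lambda}\le e^{t(\mathcal C(\ell)+5)}$ for some fixed $t>0$.

Each possible sequence determines the product of the $d$ measures $\Pi_\mu$. Let $Q^{\bar p}$ be the average of these products over the possible sequences which begin with $\bar p$. Writing $\Psi(P,Q)=\int(dP/dQ)^t\,dP$, we obtain from the independence of the blocks

$$\Psi\big(P_{f_g(x+\cdot)},Q^{\bar p_0}\big)\le\exp\{td\,(\mathcal C(\ell)+5+A_0\log\ell)\}. \tag{3.2}$$

The functional $\Psi$ is jointly convex. Hence the same bound holds for $\Psi(Q_x,\bar Q_x)$, where $\bar Q_x=\int Q^{\bar p_0}\pi(dg)$.

Let $Q$ be the average of $Q^{\bar p}$ over all possible values of $\bar p_0$. There are at most $CY$ such values, where $Y=\prod_{i=0}^r(h^i/\sigma)$; each factor of $Y$ tends to infinity. Under $\pi_r$ the coefficient vector of $p_0$ is an affine image, with determinant $\varepsilon^{r+1}Y$, of a uniform vector. Each value of $\bar p_0$ thus has probability at most $C/(\varepsilon^{r+1}Y)$. It follows that $\bar Q_x\le\Gamma Q$ with $\Gamma=C\varepsilon^{-r-1}=n^{o(1)}$. For $\pi_*$ and $\alpha<1$ we may simply take $\Gamma=CY=O(n^{\alpha\gamma})$.

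In either case $\Psi(Q_x,Q)$ is at most $\Gamma^t$ times the right side of (3.2). Restriction to the original window does not increase $\Psi$. Now choose $\ell$ so that $(\mathcal C(\ell)+5+A_0\log\ell)/\ell<\mathcal C_\alpha+\delta/2a$, and apply Markov's inequality. ∎

**4. Ranges below the critical value.** We first define the estimate. For each $r$ fix a bounded kernel $K_r$ on $[-1,1]$ with integral one whose moments of orders $1,\dots,r$ vanish. A *dictionary* $D$ consists of:

- integers $r\ge0$ and $N,J\ge1$, and a choice of $\pi=\pi_r$ or $\pi=\pi_*$;
- rational numbers $0<h_0\le\rho\le1$ and $\Delta>0$;
- for each $m\le N$ and $j\le J$, a rational $x_{mj}\in[0,1]$ and a positive piecewise polynomial $\phi_{mj}$ on $[-\rho,\rho]$ with rational knots and coefficients.

Let $|D|$ be the length of $D$ in a prefix-free binary code which spends $O(\log(|i|+2))$ bits on an integer $i$. Then $\sum_De^{-|D|}\le1$.

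Put $S(\xi)=(nh_0)^{-1}\sum_{z\in\xi}K_r(z/h_0)$, and let $\operatorname{cl}(u,\xi)$ be the point of $[S(\xi)-\Delta,\,S(\xi)+\Delta]$ nearest to $u$. The dictionary defines a local rule $T_D$ as follows. On $I_m$, pretend that $j$ is uniform on $\{1,\dots,J\}$, that $g$ is independent of $j$ with law $\pi$, and that $\xi$ has law $P_\lambda$, where $\lambda=(1-\varepsilon)\phi_{mj}+\varepsilon g(x_{mj}+\cdot)$. Then $T_D$ is the posterior mean of $\operatorname{cl}(\lambda(0),\xi)$ given $\xi$.

Now set each observation aside, independently, with probability $\varepsilon$. For each of $\pi_*,\pi_0,\pi_1,\dots$, draw one $g$ and replace the observations set aside by independent draws from $g$. Given $g$, the result is a sample of size $n$ from $f_g$. Apply $T_D$ to the sample belonging to its $\pi$, and let $\hat f_D$ be $(T_D-\varepsilon g)/(1-\varepsilon)$, truncated to $[0,\log n]$. Let $F'$ be the empirical distribution of the observations set aside, or zero if there are none. Choose $\hat D$ to minimize

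$$\int_0^1\hat f_D^{\,2}\,dx-2\int_0^1\hat f_D\,dF'+\zeta|D|,\qquad\zeta=\frac{\log^2n}{n\varepsilon^2}. \tag{4.1}$$

Finally, $\hat f_n$ is the conditional expectation of $\hat f_{\hat D}$ given $X_1,\dots,X_n$. It does not depend on $\alpha$, $L$, $b$, $\rho_n$ or $N_n$.

THEOREM 4.1. *Let $\alpha>0$, $L>0$, $0<b<1/3$ and $\log N_n/\log n\to\kappa<\gamma$. If $\limsup\rho_n/\rho_n^*<1$, then for all large $n$ and all $f\in\Sigma(\alpha,L,b)$,*

$$M_n(\hat f_n,f)\le(1+C\varepsilon)\,R_n(f).$$

We begin with the usual bound for selection on held-out data.

LEMMA 4.1. *For large $n$, every $f\in\Sigma$ and every dictionary $D$,*

$$M_n(\hat f_n,f)\le(1+5\varepsilon)\textstyle\int M_n(T_D,f_g)\,\pi(dg)+C\zeta(|D|+1).$$

PROOF. Fewer than $n\varepsilon/2$ observations are set aside with probability at most $e^{-n\varepsilon/8}$, and this event contributes $o(\zeta)$. Outside it, condition on everything but the values of those observations, and put $e(D)=\int_0^1(\hat f_D-f)^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$,

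$$2\textstyle\int_0^1(\hat f_{D'}-\hat f_D)(dF'-f\,dx)\le\varepsilon\,(e(D')+e(D))+\zeta(|D'|+z)$$

for all $D'$. Here we used that $\hat f_{D'}-\hat f_D$ is bounded by $\log n$ and has second moment at most $C(e(D')+e(D))$. By (4.1), it follows that

$$(1-\varepsilon)e(\hat D)\le(1+\varepsilon)e(D)+\zeta(|D|+z).$$

Integrate this tail bound, note that $e(D)\le(1-\varepsilon)^{-2}\int_0^1(T_D-f_g)^2$, and apply Jensen's inequality. ∎

PROOF OF THEOREM 4.1. Increasing the range can only decrease $R_n(f)$. So we may suppose that $\rho$ is a multiple of $1/n$ and that $2\rho\sim ah\log n$, where $\kappa+a\mathcal C_\alpha<\gamma$.

We first note that

$$R_n(f)\ge c/(n\rho)\ge c\,\sigma^2/\log n. \tag{4.2}$$

Indeed, take two members of $\mathcal G_r$ which equal $\frac14$ and $\frac14+(n\rho)^{-1/2}/\varepsilon$ on $[-1,2]$. The two values of $f_g(x)$ differ by $(n\rho)^{-1/2}$. For one observation, censored outside the window, the squared Hellinger distance is $O(1/n)$. The two-point bound at each $x$ gives (4.2).

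Choose multiples of $1/n$ with $h/2\le h_0\le h$ and $\sigma\log n\le\Delta\le2\sigma\log n$, and let $\pi=\pi_r$. Under $f_g$, the bias and standard deviation of $S(\xi_x)$ are $O(\sigma)$, and $|S|\le C/h$. By Bernstein's inequality, the probability that $|S(\xi_x)-f_g(x)|>\Delta$ is smaller than any power of $1/n$.

Call a local rule *clipped* if $|T-S|\le\Delta$. For a clipped rule put

$$\tilde M(T)=\sum_m\int_{I_m}\iint\big[T_m(\xi)-\operatorname{cl}(f_g(x),\xi)\big]^2P_{f_g(x+\cdot)}(d\xi)\,\pi(dg)\,dx .$$

The integrand is at most $4\Delta^2$, and the Poisson approximation has error $O(\rho)$. Hence every clipped rule satisfies

$$\textstyle\int M_n(T,f_g)\,\pi(dg)\le\tilde M(T)+C\sigma^2n^{-c}. \tag{4.3}$$

Since $\operatorname{cl}(\cdot,\xi)$ is a contraction, clipping an arbitrary rule shows in the same way that

$$\min\tilde M\le R_n(f)+C\sigma^2n^{-c}. \tag{4.4}$$

It remains to find a short dictionary which nearly minimizes $\tilde M$. Let $Q_x$ be as in (3.1), and put

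$$V_x(d\xi)=\textstyle\int\Delta^{-1}\big[\operatorname{cl}(f_g(x),\xi)-S(\xi)\big]P_{f_g(x+\cdot)}(d\xi)\,\pi(dg).$$

Let $P$ and $V$ be the averages of $Q_x$ and $V_x$ over $x\in I_m$. The minimizer of $\tilde M$ on $I_m$ is $T_m^*=S+\Delta\,dV/dP$. The excess $\tilde M(T)-\min\tilde M$ is the average over $m$ of $\int(T_m-T_m^*)^2dP$.

Fix a small $\delta>0$, and let $J=\lceil n^{a\mathcal C_\alpha+2\delta}\rceil$. By Lemmas 3.1(i) and 3.2 there are $x_1,\dots,x_J\in I_m$ for which the averages of $Q_{x_j}$ and $V_{x_j}$ are within $Cn^{-c}$ of $P$ and $V$.

Round $x_j$ to a multiple $x_{mj}$ of $1/n$. Divide $[-\rho,\rho]$ into equal pieces of length about $hn^{-\delta/\alpha}$. Taylor polynomials on these pieces, with coefficients rounded to multiples of $1/n$, give a positive $\phi_{mj}$ within $C\sigma n^{-\delta}$ of $f(x_j+\cdot)$. By (2.2), these two replacements change $Q_{x_j}$ and $V_{x_j}$ by $O(n^{-\delta}\sqrt{\log n})$. For the resulting dictionary, Lemma 3.1(ii) gives

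$$\tilde M(T_D)\le\min\tilde M+C\sigma^2n^{-c}. \tag{4.5}$$

Each of the $NJ$ entries takes $O(n^{\delta/\alpha}\log^2n)$ bits. Since $\kappa+a\mathcal C_\alpha<\gamma$, we have $|D|\le n^{\gamma-c}$ if $\delta$ is small, and then $\zeta|D|\le C\sigma^2n^{-c}$. Lemma 4.1 and (4.3)–(4.5) now yield

$$M_n(\hat f_n,f)\le(1+5\varepsilon)R_n(f)+C\sigma^2n^{-c}.$$

By (4.2) the last term is $o(\varepsilon R_n(f))$. ∎

For rough densities the same estimate matches every local rule at $f$ itself. Put $R_n^0(f)=\inf_TM_n(T,f)$, where $T$ runs over the rules (1.2). This can vanish, so the remainder must be additive.

THEOREM 4.2. *Let $0<\alpha<1$, $L>0$, $0<b<1/3$ and $\log N_n/\log n\to\kappa$. If*

$$\limsup\frac{2\rho_n}{h\log n}<\frac{(1-\alpha)\gamma-\kappa}{\mathcal C_\alpha},$$

*then $M_n(\hat f_n,f)\le R_n^0(f)+C\varepsilon^{1/3}n^{-2\alpha\gamma}$ for all large $n$ and all $f\in\Sigma(\alpha,L,b)$.*

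PROOF. We may suppose that $2\rho\sim ah\log n$ with $\kappa+\alpha\gamma+a\mathcal C_\alpha<\gamma$. Repeat the preceding proof with $\pi=\pi_*$, the second part of Lemma 3.2, and $J=\lceil n^{a\mathcal C_\alpha+\alpha\gamma+2\delta}\rceil$. Then (4.3), (4.5) and the bound on $|D|$ are unchanged. Only (4.4) needs a substitute.

Now $\xi$ is Poisson with intensity $n(1-\varepsilon)f(x+\cdot)$. From it form a histogram estimate $\bar f$ of $f(x+\cdot)$ with bins of length about $h$, raised to $b$ where necessary. Its mean square error is $O(\sigma^2)$. Add to $\xi$ a Poisson process of intensity $n\varepsilon\bar f$, and call the result $\xi'$. If $\bar f$ were exact, $\xi'$ would have law $P_{f(x+\cdot)}$. By (2.2), applied conditionally on $\xi$, its actual law is within $C(n\varepsilon\rho\sigma^2)^{1/2}\le C(\varepsilon\log n)^{1/2}$ of that one.

Given any rule $T$, consider $\operatorname{cl}((1-\varepsilon)T_m(\xi'),\xi)$. Its loss in $\tilde M$ is at most $\min\{4\Delta^2,(T_m(\xi')-f(x))^2\}$, and averaging out the added points does not increase its risk. Hence

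$$\min\tilde M\le R_n^0(f)+C\Delta^2\big((\varepsilon\log n)^{1/2}+\rho\big)\le R_n^0(f)+C\varepsilon^{1/3}\sigma^2 .$$

Finally $R_n^0(f)\le C\sigma^2$, because $S$ is a local rule. Lemma 4.1 completes the proof. ∎

**5. Ranges above the critical value.** Beyond $\rho_n^*$, the small oscillations of a density can serve as a code from which a rule that knows $f$ recovers the position of its window. We will prove

THEOREM 5.1. *Let $\alpha>0$, $L>0$, $0<b<1/3$ and $\log N_n/\log n\to\kappa<\gamma$. If $\liminf\rho_n/\rho_n^*>1$, then for all large $n$ and every estimate $\tilde f$, local or not,*

$$\sup_{f\in\Sigma(\alpha,L,b)}M_n(\tilde f,f)/R_n(f)\ge c\sqrt{\log n}.$$

We first need signals which nearly attain the capacity and can be laid end to end.

LEMMA 5.1. *For every $\delta>0$ there are $\ell$ and a finitely supported distribution $\mu$, on functions vanishing outside $[0,\ell]$, such that $\mathcal I(\mu)\ge(\mathcal C_\alpha-\delta)\ell$ and*

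$$\big[\textstyle\sum_j\theta_j(\cdot-j\ell)\big]\le1$$

*for every choice of the $\theta_j$ from the support of $\mu$.*

PROOF. In this proof $\ell\to\infty$, and constants depend only on $\alpha$. Take a signal $\theta$ in $H_\ell$ with $\mathcal I(\theta)\ge(\mathcal C_\alpha-o(1))\ell$.

If $\beta=1$, we may also arrange that $|\theta^{(r)}|\le2\ell^{1/8}$. To see this, let $\ell=m^8$, and take $m^7$ independent signals $\theta_j$ in $H_m$, each with information at least $\mathcal C(m)-1$. Define $\theta\in H_\ell$ by letting the increments of $\theta^{(r)}$ on the $j$th block be those of $\pm\theta_j^{(r)}$. Choose the signs successively so that $|\theta^{(r)}|\le m$ at the ends of the blocks. Revealing the signs supplies at most $m^7\log2$ of information, so the signal formed by the $\pm\theta_j$ has information at least $(\mathcal C_\alpha-o(1))\ell$. It differs from $\theta$ by a piecewise polynomial which is bounded by $2\ell^\alpha$ and lies in a space of dimension $(r+1)m^7$. Parts (i) and (iii) of Lemma 2.1 give the claim.

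Extend $\theta$ to the line by keeping $\theta^{(r)}$ constant on each side of $[0,\ell]$. We next remove its low frequencies. Let $\psi$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r$. Put $v_R=\theta*R^{-1}\psi(\cdot/R)$. Then

$$|(\theta-v_R)^{(i)}|\le CR^{\alpha-i}\quad(0\le i\le r),\qquad|v_R^{(r+1)}|\le CR^{\beta-1}. \tag{5.1}$$

If $\beta=1$, let $v=v_R$ with $R=\ell^{1/4}$. The bound on $\theta^{(r)}$ then gives $|v^{(r+1)}|\le C\ell^{-1/8}$.

If $\beta<1$, let $v$ be the average of the $v_R$ over the powers of two in $[\ell^{1/8},\ell^{1/4}]$. By (5.1), the Hölder quotient of $(\theta-v_R)^{(r)}$ at separation $t$ is at most

$$1+C\min\{(R/t)^\beta,(t/R)^{1-\beta}\},$$

and these minima have a bounded sum over the powers of two.

In both cases $u=\theta-v$ satisfies $[u]\le1+o(1)$, and $|v^{(r+1)}|\le C\ell^{-c}$. On $[0,\ell]$, therefore, $v$ is within $o(1)$ of a piecewise polynomial of size $O(\ell^\alpha)$ with pieces of length $\log^2\ell$. Lemma 2.1 gives $\mathcal I(v)=o(\ell)$, and hence $\mathcal I(u)\ge(\mathcal C_\alpha-o(1))\ell$.

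Finally put $R=\ell^{1/4}$ and $s=\ell^{1/2}$, so that $|u^{(i)}|\le CR^{\alpha-i}$ for $i\le r$. Take a smooth $\chi$, with $0\le\chi\le1$ and $|\chi^{(i)}|\le Cs^{-i}$ for $i\le r+1$, which equals one on $[0,\ell]$ and vanishes outside $[-s,\ell+s]$. The $\beta$-Hölder constant of $\chi u^{(r)}$ is at most $[u]+C(R/s)^\beta$. The other terms of $(\chi u)^{(r)}$ are bounded by $C(R/s)R^\beta$ and have Lipschitz constants at most $C(R/s)R^{\beta-1}$. Thus $[\chi u]\le1+o(1)$.

The same bound holds when such functions are placed with gaps of length $s$ between their supports, because $|(\chi u)^{(r)}|\le CR^\beta=o(s^\beta)$. Translate $\chi u$, take $\ell+3s$ as the new $\ell$, divide by $1+o(1)$, and apply Lemma 2.1(ii). ∎

PROOF OF THEOREM 5.1. Put $k=\log n$. Decreasing the range can only increase $R_n(f)$, so we may suppose that $2\rho=ahk$ with $a\mathcal C_\alpha>\gamma-\kappa$. Choose $a'\in(a/2,a)$ and $\delta>0$ such that

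$$a'(\mathcal C_\alpha-\delta)>\gamma-\kappa+2\delta, \tag{5.2}$$

and put $\tau=a'hk$. Take $\ell$ and $\mu$ from Lemma 5.1, let the $\theta_j$ be independent with law $\mu$, and let $A_1$ bound their absolute values. Define

$$f(x)=b+\sigma\big(A_1+\textstyle\sum_j\theta_j(x/h-j\ell)\big),\qquad-1\le x\le2,$$

and spread the remaining mass uniformly on $(2,3]$. Then $f\in\Sigma$ for large $n$. Let $\mathbf E$ denote expectation over the $\theta_j$.

The support of $\mu$ has at least two points. Exchanging them in one block changes $f$ there by at least $c\sigma^2h$ in squared $L^2$ norm. It changes the law of one observation by $O(\sigma^2h)=O(1/n)$ in squared Hellinger distance. Applying the two-point bound to each block in $[0,1]$, conditionally on the others, we obtain

$$\mathbf E\,M_n(\tilde f,f)\ge c\sigma^2. \tag{5.3}$$

It therefore suffices to prove that $\mathbf E\,R_n(f)\le C\sigma^2/\sqrt k$.

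Let $I_m'$ be the set of points within $\rho$ of $I_m$. Let $\mathcal B$ be the set of polynomials of degree at most $r$ with coefficients in $[-A_2\varepsilon,A_2\varepsilon]$, where $A_2$ is a large constant. For $y\in I_m'$ and $p\in\mathcal B$ put

$$\lambda_{y,p}(z)=(1-\varepsilon)f(y+z)+p(z),\qquad0\le z\le\tau .$$

These functions tend uniformly to $b$. Let $E_{y,p}$ refer to the Poisson process with intensity $n\lambda_{y,p}$. We claim that some estimate $\hat\lambda$, which may depend on $f$ and $m$, satisfies

$$\mathbf E\,E_{y,p}\|\hat\lambda-\lambda_{y,p}\|_2^2\le C\sqrt k/n\qquad\text{for all }y\in I_m',\ p\in\mathcal B. \tag{5.4}$$

Restrict $y$ to a grid of mesh $hk^{-1/\min(\alpha,1)}$. Restrict $p$ to a maximal $\sigma/k$-separated subset of $\mathcal B$ in the uniform norm on $[0,\tau]$. This leaves $n^{O(1)}$ candidates, and we let $\hat\lambda$ maximize the likelihood among them. The true pair has a neighbor $(y^*,p^*)$ among the candidates, not depending on the $\theta_j$, whose function $\lambda^*$ is within $C\sigma/k$ of $\lambda_{y,p}$. Put $U=n\|\hat\lambda-\lambda^*\|_2^2$. By the second formula in (2.2) and the Schwarz inequality, (5.4) will follow from

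$$\mathbf E\,E_{y^*,p^*}U^2\le Ck. \tag{5.5}$$

By the first formula in (2.2), given $f$, a candidate $\lambda$ is selected with probability at most

$$\exp(-cn\|\lambda-\lambda^*\|_2^2). \tag{5.6}$$

We divide the candidates into three kinds.

Those of the first kind have $\|p-p^*\|_\infty>A_3\sigma$. If $A_3$ is large, then $n\|\lambda-\lambda^*\|_2^2\ge cA_3^2k$ for each of them, since $f-b=O(\sigma)$ and norms on polynomials of degree at most $r$ are equivalent. By (5.6) we may fix $A_3$ so that the probability of selecting any of them is at most $n^{-3}$. The remaining candidates number at most $n^{\gamma-\kappa+o(1)}$, and they satisfy $n\|\lambda-\lambda^*\|_2^2\le Ck$.

Those of the second kind are the remaining candidates whose interval $[y,y+\tau]$ shares no block with $[y^*,y^*+\tau]$. Let $\mathcal L^*$ be the likelihood function of $\lambda^*$, and let $\bar{\mathcal L}=\mathbf E\mathcal L^*$ be the marginal density of the data. The likelihood function $\mathcal L$ of a candidate of the second kind is independent of the data, so $\mathcal L/\bar{\mathcal L}$ has mean one. Hence, with probability at least $1-n^{-\delta+o(1)}$, all these ratios are less than $n^{\gamma-\kappa+\delta}$.

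On the other hand, $\log(\mathcal L^*/\bar{\mathcal L})$ is a sum of independent terms, one for each block. There are $a'k/\ell+O(1)$ complete blocks. By Lemma 2.3, with $\sqrt w=(1-\varepsilon)nh\sigma$, their terms have means $\mathcal I(\mu)+o(1)$ and bounded variances. The term of each of the two incomplete blocks is a log likelihood ratio, and so falls below $-\log k$ with probability at most $1/k$. By (5.2) and Chebyshev's inequality, $\mathcal L^*/\bar{\mathcal L}\ge n^{\gamma-\kappa+\delta}$ with probability $1-O(1/k)$. Thus a candidate of the second kind is selected with probability $O(1/k)$.

The rest are of the third kind, and there are $k^{O(1)}$ of them. By (5.6), the probability of selecting one with $n\|\lambda-\lambda^*\|_2^2>\sqrt k$ is $o(1/k)$.

Altogether $U\le\sqrt k$ with probability $1-O(1/k)$, $U\le Ck$ with probability at least $1-n^{-3}$, and $U\le Cn$ always. This proves (5.5), and hence (5.4).

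We now make a local rule from $\hat\lambda$. For $x\in I_m$, draw $y$ uniformly from $[x-\rho,\,x+\rho-\tau]$. Since $\rho<\tau<2\rho$, the interval $[y,y+\tau]$ contains $x$ and lies in its window. Draw a polynomial $g'$ of degree at most $r$ with independent coefficients uniform on $[0,1]$. To the points $X_i-y$ in $[0,\tau]$ add a Poisson process of intensity $n\varepsilon g'$. Compute $\hat\lambda$, and report

$$\hat\lambda(x-y)-\varepsilon g'(x-y).$$

This uses only $m$, $\xi_x$ and the auxiliary randomness. Averaging out the latter gives a local rule $T$ with no greater risk.

Suppose that the sample comes from $f_g$. Given $y$ and $g'$, the law of the points is at most $C$ times the Poisson law of $\lambda_{y,p}$, where $p=\varepsilon(g(y+\cdot)+g')$. If $A_2$ is large enough, then for all $g$ and $y$ the law of $p$ is at most $C$ times the uniform probability $dp$ on $\mathcal B$. Integrating over $x$ for fixed $y$, we obtain

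$$\sup_{g\in\mathcal G_r}M_n(T,f_g)\le\frac{C}{2\rho-\tau}\sum_m\int_{I_m'}\int_{\mathcal B}E_{y,p}\|\hat\lambda-\lambda_{y,p}\|_2^2\,dp\,dy .$$

The $I_m'$ have total length $1+o(1)$, since $N\rho\to0$. By (5.4), $\mathbf E\,R_n(f)\le C\sqrt k/(nhk)\le C\sigma^2/\sqrt k$. Together with (5.3), this proves the theorem. ∎

**6. Concluding remarks.** Theorem 4.2 cannot be extended to $\alpha\ge1$, which is the reason for the perturbation in (1.3). On $[-1,2]$ let

$$f(x)=b+c_0(x+2)+c_1\sigma\textstyle\sum_j\pm\psi(x/h-j),$$

where $\psi$ is a smooth bump on $(0,1)$, and put the remaining mass on $(2,3]$. If $c_0$ and $c_1/c_0$ are small, then $f\in\Sigma$ and $c_0/2\le f'\le2c_0$ on $[-1,2]$. So $f(x)$ is a Lipschitz function of the average of $f$ over $[x-\rho,x+\rho]$. Estimating that average from the count in the window gives $R_n^0(f)\le C/(n\rho)$, which is $o(\sigma^2)$ as soon as $\rho/h\to\infty$. But (5.3) holds for independent signs, so no estimate comes within $o(\sigma^2)$ of $R_n^0(f)$ uniformly on $\Sigma$.

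The pilot windows used in [18] are wider than $\rho_n^*$, so those particular estimates are not local rules of subcritical range. Lemma 4.1, however, uses no property of the $T_D$. Any countable list of further estimates may be added to the candidates in (4.1). Each is then matched, in the sense of (1.3), up to a factor $1+5\varepsilon$ and a remainder $n^{-1+o(1)}$.

We have not evaluated $\mathcal C_\alpha$ in closed form or treated the case $\rho_n\sim\rho_n^*$. The densities used in Theorem 5.1 depend on $n$. The estimate $\hat f_n$ shows what is attainable, and we know no efficient way to compute it.
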